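# The Minimax Regret of Reinforcement Learning with Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Bellman rank guarantees that a near-optimal policy can be learned from few episodes, but the best achievable regret has remained unknown. We determine it up to logarithmic factors, assuming only realizability. The answer depends on which roll-in policies the rank condition covers. Consider $N$ hypotheses, $A$ actions, horizon $H$ and $T$ episodes, and suppose the rank is at most $d$ over roll-ins that switch between hypotheses at most $k$ times. Under mild conditions on the parameters, the minimax regret is
$$\widetilde\Theta\big((dAH^2\log N)^{1-\alpha_k}\,T^{\alpha_k}\big),\qquad \alpha_k=\frac1{2-2^{-k-1}}.$$
The original definition of Bellman rank is the case $k=0$, where the exponent is $2/3$ and $\sqrt T$ regret is impossible. One switch lowers the exponent to $4/7$. With $\log_2\log_2T$ switches the rate becomes $\widetilde\Theta(H\sqrt{dAT\log N})$. This improves the best known $\sqrt T$ bound by a factor of $H\sqrt d\log N$, under a weaker assumption.

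## 1 Introduction

Reinforcement learning (RL) in large state spaces needs a structural condition that makes exploration tractable. The Bellman rank of Jiang et al. (2017), now often called the V-type Bellman rank, is one of the most widely used. It is small for Markov decision processes (MDPs) with low-rank transitions or few latent states, even when the representation is unknown. Their algorithm OLIVE finds an $\epsilon$-optimal policy from $\widetilde O(d^2AH^3\log N/\epsilon^2)$ episodes.

Regret is less well understood. To test a hypothesis, the learner must reach a state with one policy and then take the action recommended by another. OLIVE does this by acting at random, which gives $T^{2/3}$ regret after an explore-then-commit conversion. Dong et al. (2020) obtained $\sqrt T$ regret with their algorithm AVE. They additionally assume that the hypothesis class is closed under concatenation across layers, and their bound exceeds the known lower bounds by polynomial factors. This leaves the following question:

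> *What is the minimax regret under low Bellman rank, and does low Bellman rank alone permit $\sqrt T$ regret?*

We answer both parts. Our contributions are as follows.

- We define the *$k$-switch Bellman rank*. It equals the original rank at $k=0$ and covers the setting of AVE at $k=\infty$.
- We give an algorithm, Switch-Audited Value Elimination (SAVE), with regret $\widetilde O(C^{1-\alpha_k}T^{\alpha_k})$, where $C=dAH^2\log N$. It needs no Bellman completeness.
- We prove a lower bound for every $k$ that matches in $d$, $A$, $H$, $\log N$ and $T$ simultaneously. In particular, the extra assumption of Dong et al. can be weakened but cannot be dropped.

| Roll-ins covered | Previous upper bound | This paper (upper and lower) |
|---|---|---|
| $k=0$ | $(d^2AH^3\log N)^{1/3}T^{2/3}$ (OLIVE) | $(dAH^2\log N)^{1/3}T^{2/3}$ |
| $k=1$ | as for $k=0$ | $(dAH^2\log N)^{3/7}T^{4/7}$ |
| $k=2$ | as for $k=0$ | $(dAH^2\log N)^{7/15}T^{8/15}$ |
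| $k\ge\log_2\log_2T$ | $dH^2\sqrt{AT\log^3N}$ (AVE, closed classes only) | $H\sqrt{dAT\log N}$ |

*Table 1: Regret under realizability, omitting logarithmic factors other than $\log N$.*

**Organization.** §2 describes the setting and §3 defines the rank. §4 presents the algorithm and both bounds, and §5 concludes. Related work and proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and set $2^{-\infty}=0$. Logarithms are natural unless a base is shown. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log T$ in our bounds.

## 2 Preliminaries

We consider an episodic MDP with $H$ layers, $A$ actions and a fixed initial state $x_1$. An episode is a sequence $x_1,a_1,r_1,\dots,x_H,a_H,r_H,x_{H+1}$. Rewards are nonnegative and $\sum_hr_h\le1$ almost surely. The expected return of a policy $\sigma$ is $J(\sigma)$, and $J^*=\max_\sigma J(\sigma)$. The regret over $T$ episodes is
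$$\mathrm{Regret}(T)=TJ^*-\mathbb E\sum_{t=1}^T\sum_{h=1}^Hr_h^t .$$

**Hypothesis classes.** A hypothesis $f$ consists of a deterministic policy $\pi_f$ and a state-value function $V_f$ with values in $[0,1]$ and $V_f(x_{H+1})=0$. An action-value function defines a hypothesis through its greedy policy and greedy value. The learner is given a class $\mathcal F$ of at most $N$ hypotheses, where $N\ge3$.

**Assumption 1 (Realizability).** For some $f^*\in\mathcal F$, the function $V_{f^*}$ is the optimal value function and $\pi_{f^*}$ is optimal at every state.

**Bellman errors.** Let $\sigma\circ_hf$ be the policy that follows $\sigma$ before layer $h$ and $\pi_f$ from layer $h$ onward. The average Bellman error of $f$ under the roll-in $\sigma$ is
$$\mathcal E_h(f,\sigma)=\mathbb E_{\sigma\circ_hf}\big[V_f(x_h)-r_h-V_f(x_{h+1})\big].$$
We also use the amount by which $f$ predicts more than $\sigma$ earns:
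$$\mathcal B_h(f,\sigma)=\mathbb E_\sigma\Big[V_f(x_h)-\sum_{i\ge h}r_i\Big].$$
Assumption 1 gives $\mathcal E_h(f^*,\sigma)=0$ and $\mathcal B_h(f^*,\sigma)\ge0$ for all $\sigma$ and $h$. Telescoping gives, for $\sigma'=\sigma\circ_hf$,
$$\sum_{i=1}^H\mathcal E_i(f,\pi_f)=V_f(x_1)-J(\pi_f),\qquad \sum_{i\ge h}\mathcal E_i(f,\sigma')=J(\sigma)-J(\sigma')+\mathcal B_h(f,\sigma).\tag{1}$$

## 3 Bellman Rank with Switching Roll-ins

### 3.1 The $k$-Switch Bellman Rank

For $k\in\{0,1,\dots,\infty\}$, let $\Pi_k$ be the set of policies that follow $\pi_{g_h}$ at layer $h$, where $g_1,\dots,g_H\in\mathcal F$ and $g_h\ne g_{h+1}$ for at most $k$ indices $h$. If $\sigma\in\Pi_j$, then $\sigma\circ_hf\in\Pi_{j+1}$.

**Definition 2 ($k$-Switch Bellman Rank).** The $k$-switch Bellman rank of an MDP and a class $\mathcal F$ is
$$d_k=\max_{h\in[H]}\ \operatorname{rank}\big(\mathcal E_h(f,\sigma)\big)_{f\in\mathcal F,\ \sigma\in\Pi_k}.$$

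Thus $d_0\le d_1\le\dots\le d_\infty$, and $d_0$ is the Bellman rank of Jiang et al. (2017). We impose no norm bound on the factorization.

### 3.2 Instances

**Proposition 3.**

(a) If $\mathcal F$ is closed under concatenation across layers, then $d_\infty=d_0$.

(b) If the transitions factor as $P_h(\cdot\mid x,a)=\langle\phi_h(x,a),\nu_h(\cdot)\rangle$ in $\mathbb R^d$, then $d_\infty\le d$ for every $\mathcal F$.

*Proof.* In case (a), $\Pi_\infty=\Pi_0$. In case (b), for $h\geq2$ the law of $x_h$ is a linear function of $\mathbb E_\sigma\phi_{h-1}(x_{h-1},a_{h-1})\in\mathbb R^d$, and hence so is $\mathcal E_h(f,\sigma)$. At $h=1$ the error does not depend on $\sigma$. ∎

## 4 Algorithm and Main Results

Throughout, $d\geq1$ is a known upper bound on $d_k$, and
$$C=dAH^2\log N,\qquad \alpha_k=\frac1{2-2^{-k-1}}.$$

### 4.1 The SAVE Algorithm

We may assume $T\ge\max\{C,3\}$, since the claimed bound is otherwise trivial. Set
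$$L=\lceil4\log T\rceil,\qquad\Lambda=L+\log N,\qquad\rho=(T/C)^{\alpha_k},\qquad\tau_0=\rho^{-1+2^{-k-1}}.$$
These satisfy $1\le\rho\le T$, $\tau_0\ge1/\rho$ and $T\tau_0=C\rho$.

The algorithm keeps a set $\mathcal G$ of surviving hypotheses. Each round fixes an optimistic value $\bar v$ and measures a policy by its *shortfall* $\Delta(\sigma)=\bar v-J(\sigma)$. For a distribution $q$ on hypotheses, write $q(a\mid x)=q\{g:\pi_g(x)=a\}$.

**Algorithm 1 (SAVE).** Set $\mathcal G=\mathcal F$ and repeat the following round until $T$ episodes have been played. If $\mathcal G$ becomes empty, play arbitrarily.

1. Choose $f\in\arg\max_{g\in\mathcal G}V_g(x_1)$ and set $\bar v=V_f(x_1)$.
2. Call Audit on the point mass at $\pi_f$, with threshold $\tau_0$. If it passes, play $\pi_f$ in all remaining episodes. Otherwise it returns a pair $(\sigma,\gamma)$.
3. Call Prepare$(\sigma,\gamma)$ to obtain distributions $q_1,\dots,q_H$ on $\mathcal G$.
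4. Let $D$ be the law of $\sigma\circ_hg$, where $h$ is uniform and $g\sim q_h$. Call Audit$(D,6\rho\gamma^2)$. If it returns a pair, replace $(\sigma,\gamma)$ by that pair and go to line 3.
5. Call Explore$(\sigma,\gamma,q_1,\dots,q_H)$.

The first subroutine either certifies that a mixture is cheap to play or extracts one expensive policy from it.

**Audit$(D,\tau)$.** For $w=1,\frac12,\frac14,\dots$, as long as $w\ge\tau$, run the following *stage*.

- For $u=1,\frac12,\dots,w$, draw a batch of $Lu/w$ independent policies from $D$. Play each for $L/u^2$ episodes, and let $\widehat\Delta$ be $\bar v$ minus its average return.
- As soon as a policy has $\widehat\Delta\ge8u$, stop and return it together with its *scale* $\gamma$, the largest power of two with $8\gamma\le\widehat\Delta$.

If nothing is returned, the audit passes. Every returned scale satisfies $\tau\le u\le\gamma\le1/8$.

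The second subroutine removes pessimistic hypotheses and builds mixtures that cover the actions of the others.

**Prepare$(\sigma,\gamma)$.** Let $n=\lceil8\Lambda/\gamma^2\rceil$ and $\mu=\gamma/A$.

- Play $\sigma$ for $n$ episodes. Remove $f$ from $\mathcal G$ if the empirical estimate of $\mathcal B_h(f,\sigma)$ is below $-\gamma/2$ for some $h$.
- Play $\sigma$ for $n$ further episodes, observing states $x_h^1,\dots,x_h^n$. For each $h$, start from the uniform distribution $q^1$ on $\mathcal G$ and update
$$q^{t+1}(f)\propto q^t(f)\big(1+g_t(f)\big),\qquad g_t(f)=\frac\mu{\mu+q^t(\pi_f(x_h^t)\mid x_h^t)}.$$
Return $q_h=\frac1n\sum_{t=1}^nq^t$.

The third subroutine tests Bellman errors at many accuracies, with the same expected effort at each.

**Explore$(\sigma,\gamma,q_1,\dots,q_H)$.** An *$h$-episode* follows $\sigma$ before layer $h$. With probability $\gamma$ it then takes a uniform action and continues with $\sigma$. Otherwise it draws a fresh $g\sim q_h$ and follows $\pi_g$ to the end. Its action law at layer $h$ is $p_h(a\mid x)=(1-\gamma)q_h(a\mid x)+\gamma/A$.

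An *$(h,u)$-test* plays $67AL/u^2$ independent $h$-episodes and averages
$$Z_f=\frac{\mathbf 1\{a_h=\pi_f(x_h)\}}{p_h(a_h\mid x_h)}\big(V_f(x_h)-r_h-V_f(x_{h+1})\big).$$
It removes every $f$ whose average exceeds $u$ in absolute value.

For every $h\in[H]$ and every $u\in U_\gamma=\{2^{-i}\gamma:0\le i\le\lceil\log_2T\rceil\}$, run an independent Poisson number of $(h,u)$-tests, with mean $4\Lambda u^2/\gamma^2$. The distributions $q_h$ stay fixed during the call.

**Comparison with AVE.** Three ingredients come from Dong et al. (2020): exploring with mixtures of surviving policies, removing pessimistic hypotheses, and recursing on a concatenated policy. Their mixtures in turn follow Dudík et al. (2011).

Two changes give the optimal rate. First, each test need only protect $f^*$, so its length does not involve $\log N$, and accurate tests are run rarely. Second, the recursion threshold is quadratic in $\gamma$, which limits the number of switches. Spreading effort equally across accuracies is Levin's work-investment strategy (Levin, 1987; Goldreich, 2014).

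### 4.2 Regret Bounds

**Theorem 4 (Upper Bound).** Let $k\in\{0,1,\dots,\infty\}$ and $T\ge2$. If Assumption 1 holds and $d_k\le d$, then SAVE satisfies
$$\mathrm{Regret}(T)=O\big(C^{1-\alpha_k}\,T^{\alpha_k}\log^6T\big).$$

**Theorem 5 (Lower Bound).** There is a universal constant $c>0$ such that the following holds. Let $k\in\{0,1,\dots,\infty\}$ and $K=2+\min\{k,\log_2\log_2T\}$. Suppose that
$$A\ge3,\qquad T\ge C,\qquad H\ge2K\log_2(16TH),\qquad N\ge(8TH)^8 .$$
Then there are a class $\mathcal F$ and a family of MDPs, both of size at most $N$, such that each MDP satisfies Assumption 1 and $d_k\le d$, and every algorithm has
$$\mathrm{Regret}(T)\ge cK^{-2}\,C^{1-\alpha_k}\,T^{\alpha_k}$$
on some MDP in the family. The MDPs share a known transition kernel.

The theorems are proved in §B and §C.

The exponents have a simple explanation. Learning from Bellman errors of size $\gamma_j$ takes about $C/\gamma_j^2$ episodes. These episodes use one more switch and may each lose some larger amount $\gamma_{j+1}$. The learner can pay this loss, or use it as a stronger signal if the rank condition covers the extra switch. After $k$ switches it must pay. Balancing
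$$T\gamma_0=\frac{C\gamma_1}{\gamma_0^2}=\dots=\frac{C\gamma_k}{\gamma_{k-1}^2}=\frac C{\gamma_k^2}$$
gives the exponent $\alpha_k$.

### 4.3 Implications for Specific Settings

**The original Bellman rank.** Taking $k=0$ gives the following.

**Corollary 6.** In the parameter range of Theorem 5, the minimax regret under Bellman rank $d$ is $\widetilde\Theta((dAH^2\log N)^{1/3}T^{2/3})$. For large $T$, regret $\Omega(T^{2/3})$ is unavoidable already with $d=1$, $A=3$ and $H,\log N=O(\log T)$.

Hence no bound of the form $\mathrm{poly}(d,A,H,\log N)\,T^a$ holds with $a<2/3$, even for a learner that is given a realizable model class of size $N$.

**Many switches.** Since $\alpha_k-\frac12\le2^{-k}$, we have, for $T\geq C$,
$$\sqrt{CT}\le C^{1-\alpha_k}T^{\alpha_k}\le2\sqrt{CT}\qquad\text{whenever }k\ge\log_2\log_2T.\tag{2}$$

**Corollary 7.** If $d_k\le d$ for some $k\ge\log_2\log_2T$, then SAVE has regret $\widetilde O(H\sqrt{dAT\log N})$. This is minimax optimal in the range of Theorem 5. The upper bound applies in particular to both settings of Proposition 3.

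## 5 Conclusion and Future Work

We determined the minimax regret under low Bellman rank up to logarithmic factors. Its exponent falls from $2/3$ to $1/2$ as the rank condition covers more switches.

Like OLIVE and AVE, our algorithm enumerates the hypothesis class, so the result is statistical. Our hard instances are not closed under concatenation and do not have low-rank transitions, so we make no optimality claim for those two subclasses. The lower bound also leaves open the case $A=2$ and horizons shorter than those in Theorem 5.

# Appendix

§A reviews related work. §B proves Theorem 4 and §C proves Theorem 5. Each uses one probabilistic lemma, proved in §D.

## A Related Work

**Bellman rank and its generalizations.** Witness rank (Sun et al., 2019), Bellman eluder dimension (Jin et al., 2021) and bilinear classes (Du et al., 2021) all extend the Bellman rank. Their V-type guarantees concern sample complexity and rely on uniformly random actions. The $\sqrt T$ bound of Jin et al. concerns the Q-type error, which can be estimated on-policy, and assumes Bellman completeness.

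**Regret with off-policy estimation.** AVE (Dong et al., 2020) is the closest earlier work. For off-policy bilinear classes, methods based on the decision-estimation coefficient give regret $T^{5/6}$ (Foster et al., 2023) and $T^{7/9}$ (Liu et al., 2025).

**Techniques.** The update in Prepare resembles the variance bonus of Exp4.P (Beygelzimer et al., 2011). Our count of rounds uses barycentric spanners (Awerbuch and Kleinberg, 2004) and the standard determinant potential (Abbasi-Yadkori et al., 2011; Du et al., 2021). The lower bound combines combination locks (Krishnamurthy et al., 2016) with the costly informative actions of partial monitoring (Cesa-Bianchi et al., 2006).

The exponent $\alpha_k$ also arises for bandits with $k+2$ batches (Perchet et al., 2016; Gao et al., 2019). Our learner is fully adaptive, and $k$ restricts only the assumption.

## B Proof of Theorem 4

Since $T\ge C$, we have $dH\le T$. Every threshold and every scale is at least $1/\rho\ge1/T$. This follows by induction from $\tau_0\ge1/\rho$, because $\gamma\ge1/\rho$ implies $6\rho\gamma^2\ge6\gamma$.

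**Step 1: Failure events.** For a call to Explore with arguments $(\sigma,\gamma)$, define
$$\kappa(f)=\sum_{h=1}^H\ \sum_{u\in U_\gamma:\ 2u<|\mathcal E_h(f,\sigma)|}\frac{2\Lambda u^2}{\gamma^2}.$$
A *failure* is any of the following events.

- **(F1)** In Audit, an evaluation at accuracy $u$ has $|\widehat\Delta-\Delta|>u$.
- **(F2)** In Audit, $D(\Delta\ge9u)>w/u$, but the batch for $(w,u)$ contains no policy with $\Delta\ge9u$.
- **(F3)** In Prepare, an estimate of some $\mathcal B_h(f,\sigma)$ has error greater than $\gamma/2$.
- **(F4)** The output of Prepare violates, for some $h$ and some $f\in\mathcal G$, the inequality
$$\mathbb E_\sigma\Big[\frac1{\mu+q_h(\pi_f(x_h)\mid x_h)}\Big]\le4A.\tag{3}$$
- **(F5)** A test removes $f^*$.
- **(F6)** After a call to Explore, some $f\in\mathcal G$ has $\sum\kappa(f)\ge\Lambda$, where the sum is over all calls so far.

**Lemma 8.** A failure occurs within $T$ episodes with probability at most $9/T^2$.

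The proof is in §D.1. Before any failure we have $f^*\in\mathcal G$. Hence $\bar v\ge J^*$, and $0\le J^*-J(\sigma)\le\Delta(\sigma)\le1$ for every $\sigma$.

Divide the run into *blocks*: stages of Audit, calls to Prepare, calls to Explore, and the final commitment. A block is *regular* if it begins within $T$ episodes and before any failure. Its *charge* is the conditional expectation, at its start, of the sum of $J^*-J(\text{policy played})$ over the block if it were run to completion. The summands are nonnegative, and regularity is determined at the start of the block. Therefore
$$\mathrm{Regret}(T)\le\mathbb E\big[\text{total charge of regular blocks}\big]+9/T.\tag{4}$$
We bound the total charge deterministically. The remaining steps concern the run before the first failure.

**Step 2: The audit.**

**Lemma 9.** If Audit$(D,\tau)$ returns $(\sigma,\gamma)$, then $7\gamma\le\Delta(\sigma)\le17\gamma$. If it passes, then $\mathbb E_D\Delta\le54L\tau$. Its total charge is at most $216L^3/\tau$.

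*Proof.* The first claim follows from $8\gamma\le\widehat\Delta<16\gamma$ and $|\widehat\Delta-\Delta|\le u\le\gamma$.

Suppose stage $w$ ends without a return. Then no policy in batch $(w,u)$ has $\Delta\ge9u$. So $D(\Delta\ge9u)\le w/u$ for each of the at most $L$ values of $u$, and
$$\mathbb E_D\Delta\le9w+\sum_u18u\,D(\Delta\ge9u)\le27Lw .$$
The last stage has $w<2\tau$, which gives the second claim. If $\tau>1$ there is no stage and that claim is trivial.

Stage $w$ has at most $\sum_uL^2/(wu)\le2L^2/w^2$ episodes. It begins only if $w=1$ or stage $2w$ ended without a return, and in both cases $\mathbb E_D\Delta\le54Lw$. Its charge is thus at most $108L^3/w$. Summing over $w\ge\tau$ gives the last claim. ∎

**Step 3: Explored policies expose a surviving hypothesis.**

**Lemma 10.** Every pair $(\sigma,\gamma)$ returned during a round has $\sigma\in\Pi_k$. Moreover, some $f$ that belonged to $\mathcal G$ at the start of the round satisfies $\sum_h|\mathcal E_h(f,\sigma)|\ge4\gamma$.

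*Proof.* Let $(\sigma_0,\gamma_0),(\sigma_1,\gamma_1),\dots$ be the pairs of the round. Then $\sigma_j\in\Pi_j$, $\gamma_0\ge\tau_0$ and $\rho\gamma_{j+1}\ge(\rho\gamma_j)^2$. For finite $k$ this gives $\rho\gamma_j\ge\rho^{2^{j-k-1}}$. An index $j=k+1$ would force $\gamma_j\ge1$, which is impossible. So $\sigma_j\in\Pi_k$.

For $j=0$, take the optimistic hypothesis $f$. By (1), $\sum_h\mathcal E_h(f,\sigma_0)=\Delta(\sigma_0)\ge7\gamma_0$.

For a later pair, $\sigma_{j+1}=\sigma_j\circ_hf$ for some $f$ that survived Prepare$(\sigma_j,\gamma_j)$. Thus $\mathcal B_h(f,\sigma_j)\ge-\gamma_j$. Using (1), Lemma 9 and $\gamma_{j+1}\ge6\gamma_j$,
$$\sum_{i\ge h}\mathcal E_i(f,\sigma_{j+1})=\Delta(\sigma_{j+1})-\Delta(\sigma_j)+\mathcal B_h(f,\sigma_j)\ge7\gamma_{j+1}-18\gamma_j\ge4\gamma_{j+1}.\qquad∎$$

**Step 4: Counting the rounds.**

**Lemma 11.** There are at most $2dHL^2$ regular calls to Explore.

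*Proof.* There are at most $L$ scales. Fix one scale $\gamma$, and let $\sigma^1,\sigma^2,\dots$ be the policies explored at that scale. There are at most $T$ of them. We first show that every $f$ surviving the first $i$ of these calls satisfies
$$\sum_{j\le i}\sum_h\mathcal E_h(f,\sigma^j)^2\le12\gamma^2.\tag{5}$$

Since (F6) has not occurred, $\sum\kappa(f)<\Lambda$. Let $e=|\mathcal E_h(f,\sigma^j)|$ and $u_{\min}=\min U_\gamma\le\gamma/T$.

- If $e>2\gamma$, the term $u=\gamma$ alone contributes $2\Lambda$ to $\sum\kappa(f)$. So this case does not occur.
- If $2u_{\min}<e\le2\gamma$, the largest $u\in U_\gamma$ with $2u<e$ is at least $e/4$. It contributes at least $\Lambda e^2/(8\gamma^2)$. So these errors have squared sum at most $8\gamma^2$.
- The remaining errors have squared sum at most $TH\cdot4\gamma^2/T^2\le4\gamma^2$.

This proves (5).

For each $h$, choose columns of the matrix in Definition 2 that form a basis of maximal volume for its column space. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence, for $\sigma\in\Pi_k$,
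$$\mathcal E_h(f,\sigma)=\langle W_h(f),X_h(\sigma)\rangle,\qquad W_h(f)\in[-2,2]^d,\quad X_h(\sigma)\in[-1,1]^d .$$

Let $\lambda=\gamma^2/(dH)$ and $\Sigma_{h,i}=\lambda I+\sum_{j<i}X_h(\sigma^j)X_h(\sigma^j)^\top$. Let $f$ be the hypothesis that Lemma 10 provides for $\sigma^i$. It survived all earlier calls, so (5) gives $\sum_h\|W_h(f)\|^2_{\Sigma_{h,i}}\le16\gamma^2$. By Cauchy–Schwarz,
$$4\gamma\le\sum_h|\mathcal E_h(f,\sigma^i)|\le4\gamma\Big(\sum_h\|X_h(\sigma^i)\|^2_{\Sigma_{h,i}^{-1}}\Big)^{1/2}.$$
Consequently,
$$\prod_h\frac{\det\Sigma_{h,i+1}}{\det\Sigma_{h,i}}=\prod_h\Big(1+\|X_h(\sigma^i)\|^2_{\Sigma_{h,i}^{-1}}\Big)\ge2 .$$
Each determinant starts at $\lambda^d$ and, by the trace bound, never exceeds $(\lambda+T)^d$. Since $T/\lambda\le T^4$, the number of calls at this scale is at most $dH\log_2(1+T^4)\le2dHL$. ∎

**Step 5: Summing the charges.** Within a round, the scales and thresholds grow geometrically and are at least $1/\rho$. By Lemma 9, the audits of a round have total charge $O(L^3\rho)$. A call to Prepare has charge at most $2n\cdot17\gamma=O(\Lambda/\gamma)$, so these calls have total charge $O(\Lambda\rho)$.

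Explore plays, in expectation, at most $268A\Lambda L^2/\gamma^2$ episodes for each layer. An $h$-episode has regret at most $\gamma+\mathbb E_{g\sim q_h}\Delta(\sigma\circ_hg)$. The preceding audit passed, so the average of this quantity over $h$ is at most
$$\gamma+54L\cdot6\rho\gamma^2\le325L\rho\gamma^2 .$$
The charge of Explore is therefore $O(HA\Lambda L^3\rho)$.

Every round except the last ends with Explore, so there are at most $2dHL^2+1$ rounds. The final commitment has charge at most $54LT\tau_0=54LC\rho$. Since $\Lambda\le2L\log N$, inequality (4) gives
$$\mathrm{Regret}(T)=O\big(dAH^2\Lambda L^5\rho+LC\rho\big)=O(L^6C\rho).$$
Finally, $C\rho=C^{1-\alpha_k}T^{\alpha_k}$. ∎

## C Proof of Theorem 5

We first treat $k\le\log_2\log_2T$, so that $K=k+2$.

**Step 1: Construction.** Round $d$ and $N$ down to powers of two. Let $n=TH$ and $B=A-1\ge2$, and let $Z=2^\ell$ be the power of two in $[8n,16n)$. Then $d$ divides $Z$, $Z$ divides $N$, and $N\ge2^{23}n^8$. Set
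$$m=\Big\lfloor\frac H{2(k+2)}\Big\rfloor\ge\ell,\qquad S=\frac{d(B-1)\log N}{16}\ge1,\qquad C'=Sm^2 .$$
We have $c'C/K^2\le C'\le C\le T$ for a universal $c'>0$. Define
$$\varrho=(T/C')^{\alpha_k},\qquad\gamma_j=\varrho^{-1+2^{j-k-1}},\qquad\varepsilon_j=\gamma_j/m\le\tfrac12\qquad(0\le j\le k+1).$$
These satisfy
$$\gamma_{k+1}=1,\qquad\gamma_{j+1}=\varrho m^2\varepsilon_j^2,\qquad T\gamma_0=\varrho C'.\tag{6}$$

Let $\Theta$ be a set of size $N$. Give each $\theta\in\Theta$ a *key* $z(\theta)\in\{0,\dots,Z-1\}$, using each key equally often. Write $z\equiv z'$ for congruence modulo $d$. A *context* is a uniform vector $y\in[B]^\Theta$. For $a\in[B]$ put
$$b_\theta(y,a)=\frac{B\,\mathbf 1\{y_\theta=a\}-1}{B-1}\in[-1,1].$$
For fixed $a$, this has mean $0$ and second moment $1/(B-1)$.

The MDP $M_\theta$ has actions $0,1,\dots,B$ and levels $0,\dots,k+1$. An episode starts at level $0$. Each level begins with $\ell$ steps of zero reward, in which the parities of the actions type a key $z$.

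At a level $j\le k$, a *corridor* of $m$ steps follows. A corridor state records the level, the position, the typed key $z$ and a fresh context $y$. There are two kinds of action.

- **Stay** (action $0$) pays $\varepsilon_j\mathbf 1\{z=z(\theta)\}$ and advances along the corridor. At the last position it also pays $u_j$ and ends the episode.
- **Probe** (action $a\in[B]$) pays a reward in $\{0,2\}$ with mean $1+\varepsilon_j\xi$ and starts level $j+1$. Here
$$\xi=\begin{cases}1&\text{if }z=z(\theta),\\ b_\theta(y,a)&\text{if }z\ne z(\theta)\text{ and }z\equiv z(\theta),\\ 0&\text{otherwise.}\end{cases}$$

Level $k+1$ has no corridor. One step after the key is typed, it pays $\mathbf 1\{z=z(\theta)\}$ and ends the episode. The exit rewards are defined by
$$v_{k+1}=1,\qquad u_j=1+v_{j+1}+\varepsilon_j/2,\qquad v_j=u_j+\gamma_j .$$

An episode lasts at most $(k+2)(\ell+m)\le H$ steps. We pad it with zero-reward steps, record the layer in the state, and keep only reachable states. The transitions do not depend on $\theta$.

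A level left by a probe pays at most $3$, and the last level $j$ visited pays at most $v_j\le3(k+2-j)$. So the total reward is at most $3K$. We work with these rewards and divide by $3K$ at the end.

The class $\mathcal F$ consists of the optimal value functions of the $M_\theta$ and their greedy policies, with ties broken toward the largest action. Assumption 1 holds in every $M_\theta$.

**Step 2: Optimal policies.** By backward induction, the optimal value of $M_\theta$ at the start of level $j$ is $v_j$. Indeed, in the corridor of level $j$ there are three cases.

- If $z=z(\theta)$, staying is worth at least $u_j+\varepsilon_j$ and probing is worth $u_j+\varepsilon_j/2$. So $\pi_\theta$ stays, and the corridor is worth $v_j$.
- If $z\ne z(\theta)$ and $z\equiv z(\theta)$, then $\pi_\theta$ probes with $a=y_\theta$. The value is $u_j+\varepsilon_j/2$.
- Otherwise $\pi_\theta$ stays, and the value is $u_j$.

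Thus typing a wrong key at any level $j\le k+1$ incurs suboptimality gaps that sum to at least $\gamma_j/2$. Also, from the start of a level $j\le k$, the policy $\pi_\theta$ types its own key and never probes.

**Step 3: The rank.** By the last observation, a concatenated policy can probe at a level only if it switches hypotheses within that level. Reaching level $k+1$ takes $k+1$ probes, so no policy in $\Pi_k$ reaches it.

Let $M_\theta$ be the true MDP, and let $R_f$ denote the mean reward of $M_f$. Since the transitions are shared,
$$\mathcal E_h(f,\sigma)=\mathbb E_\sigma\big[(R_f-R_\theta)(x_h,\pi_f(x_h))\big].$$
For $\sigma\in\Pi_k$, only corridor states contribute. Fix $f\ne\theta$ and average over the fresh context. In each of the three cases of Step 2, applied to $f$, the integrand averages to
$$\varepsilon_j\big(\mathbf 1\{z\equiv z(f)\}-\mathbf 1\{z=z(\theta)\}\big).$$
The probing case uses $\mathbb E\,b_\theta(y,y_f)=0$.

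Hence row $f\neq\theta$ of the error matrix depends on $f$ only through $z(f)\bmod d$, and row $\theta$ is zero. So $d_k\le d$.

**Step 4: The key stays hidden.** Give a probe at level $j$ the *weight* $\varepsilon_j^2$. Define the *cutoff* as the moment just before the first probe that would bring the total weight above $S$. If there is no such probe, the cutoff is the end of episode $T$.

**Lemma 12.** Let $\theta$ be uniform on $\Theta$. For every algorithm, with probability at least $1/2$, all keys typed before the cutoff are wrong.

The proof is in §D.2.

**Step 5: Conclusion.** Regret is the expected sum of the suboptimality gaps of the actions taken, and these gaps are nonnegative. Consider the event of Lemma 12.

If the cutoff is the end of episode $T$, the learner types $T$ wrong keys at level $0$. By (6), the gaps sum to at least $T\gamma_0/2=\varrho C'/2$.

Otherwise, the probes before the cutoff have total weight at least $S-\frac14\ge S/2$. Each such probe, at level $j$ say, is followed before the cutoff by a wrong key at level $j+1$. That key costs at least $\gamma_{j+1}/2=\varrho m^2\varepsilon_j^2/2$. So the gaps sum to at least $\varrho m^2S/4=\varrho C'/4$.

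After dividing the rewards by $3K$, the regret averaged over $\theta$ is at least
$$\frac{\varrho C'}{24K}=\frac{(C')^{1-\alpha_k}T^{\alpha_k}}{24K}\ge cK^{-2}C^{1-\alpha_k}T^{\alpha_k},$$
where we used $1-\alpha_k\le1/2$.

For $k>\log_2\log_2T$, use level $0$ alone and let a probe end the episode. Take $m=\lfloor H/4\rfloor$, $v_1=0$ and $\gamma_0=\sqrt{C'/T}$, and divide the rewards by $6$. The computation in Step 3 now applies to every roll-in, so $d_\infty\le d$. The total weight is at most $T\varepsilon_0^2=S$, so the cutoff is the end of episode $T$. Lemma 12 holds with the same proof and gives regret at least $T\gamma_0/24=\Omega(\sqrt{CT})$. Inequality (2) completes the proof. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 8

At most $T$ evaluations, batches, preparations and tests begin within $T$ episodes. For each type, we bound the probability that it is the first failure. Note that $Ne^{-\Lambda}=e^{-L}\le T^{-4}$.

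**(F1)–(F3).** By Hoeffding's inequality, an evaluation fails with probability at most $2e^{-2L}$. A batch fails with probability at most $(1-w/u)^{Lu/w}\le e^{-L}$. An estimate of $\mathcal B_h$ averages $n$ variables in $[-1,1]$, so it fails with probability at most $2e^{-n\gamma^2/8}\le2e^{-\Lambda}$. Thus a call to Prepare causes (F3) with probability at most $2He^{-L}$.

**(F4).** Fix $h$. For every $t$,
$$\sum_fq^t(f)g_t(f)=\sum_a\frac{\mu\,q^t(a\mid x_h^t)}{\mu+q^t(a\mid x_h^t)}\le A\mu=\gamma .$$
Hence $\prod_t(1+g_t(f))\le Ne^{n\gamma}$ for every $f\in\mathcal G$. Since $1+g\ge2^g$ on $[0,1]$, we get $\sum_tg_t(f)\le\frac32(\Lambda+n\gamma)$.

Let $\bar g_t(f)$ be the conditional mean of $g_t(f)$ given the earlier episodes. Since $e^{-g}\le1-g/2$ on $[0,1]$, the variable $\exp\sum_t(\bar g_t(f)/2-g_t(f))$ has mean at most one. So with probability at least $1-e^{-\Lambda}$,
$$\sum_t\bar g_t(f)\le2\sum_tg_t(f)+2\Lambda\le3n\gamma+5\Lambda\le4n\gamma .$$
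Dividing by $n\mu$ and using the convexity of $q\mapsto1/(\mu+q)$ gives (3). A union bound over $f$ and $h$ shows that a call causes (F4) with probability at most $He^{-L}$.

**(F5).** Suppose (3) holds for $f$. We have $\mathbb EZ_f=\mathcal E_h(f,\sigma)$. Since $p_h\ge(\mu+q_h)/2$, we have $\mathbb EZ_f^2\le32A$. Since $p_h\ge\mu$, we have $|Z_f-\mathbb EZ_f|\le4A/\gamma$. For $u\le\gamma$, Bernstein's inequality bounds the probability that the average in an $(h,u)$-test deviates from its mean by at least $u$ by
$$2\exp\Big(-\frac{67AL}{64A+8Au/(3\gamma)}\Big)\le2e^{-L}.\tag{7}$$
In particular, a test removes $f^*$ with probability at most $2e^{-L}$.

**(F6).** By (7), an $(h,u)$-test with $2u<|\mathcal E_h(f,\sigma)|$ rejects $f$ with probability at least $1/2$. Given the past, the tests in a call are independent and their numbers are Poisson. So $f$ survives the call with probability at most $e^{-\kappa(f)}$.

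It follows that $\mathbf 1\{f\in\mathcal G\}\exp(\sum\kappa(f))$ is a nonnegative supermartingale over the calls to Explore, when stopped at the first occurrence of (F4). By Ville's inequality, it reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. A union bound over $f$ bounds the probability of (F6) by $e^{-L}$.

The total failure probability is at most $(5T+3TH+1)e^{-L}\le9/T^2$. ∎

### D.2 Proof of Lemma 12

Modify the algorithm so that it never probes after the cutoff. It suffices to show that the modified algorithm types the correct key with probability at most $1/2$.

Let $P_\theta$ be the law of the interaction in a variant of $M_\theta$ that treats $z(\theta)$ like a wrong key congruent to it. This variant pays no bonus for the correct key, and it has $\xi=b_\theta(y,a)\mathbf 1\{z\equiv z(\theta)\}$. It agrees with $M_\theta$ until the correct key is first typed, so we may work with $P_\theta$. Let $P_0$ be the law with no bonuses and $\xi=0$.

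Number all steps of the interaction $t=1,\dots,n$. Draw a fresh context $y^t$ at every step, ignoring it outside corridors. If step $t$ is a probe at level $j$, put $e_t=\varepsilon_j$, and let $a_t$ be the action, $z_t$ the typed key and $1+\zeta_t$ the reward. At other steps put $e_t=0$. Then $\sum_te_t^2\le S$. The likelihood ratio of $P_\theta$ to $P_0$ after $t$ steps is
$$\mathcal L_t(\theta)=\prod_{i\le t}\big(1+e_i\zeta_i\,b_\theta(y^i,a_i)\mathbf 1\{z_i\equiv z(\theta)\}\big).$$

Say that $\theta$ is *exposed* once $\mathcal L_t(\theta)>\sqrt N$. Define
$$w_t(\theta)=\tfrac1N\,\mathcal L_t(\theta)\,\mathbf 1\{\theta\text{ is not exposed by step }t\},\qquad w_t(G)=\sum_{\theta\in G}w_t(\theta).$$
Then $w_t(\theta)\le N^{-1/2}$ and $\mathbb E_0w_t(\Theta)\le1$, so $\mathbb E_0\sum_\theta w_t(\theta)^2\le N^{-1/2}$. Put $\eta=2N^{-1/4}\le1/(16n^2)$.

**Weights stay spread out.** Partition $\Theta$ into cells $G$, either by key or by key modulo $d$. Let $\varphi_\theta$ be either $b_\theta$ or $b_\theta^2-1/(B-1)$. For fixed $a$, the variables $\varphi_\theta(y^t,a)$ are centered, independent across $\theta$, and independent of the past. Also $\sum_a\mathbb E\varphi_\theta(y^t,a)^2\le B/(B-1)\le2$. Bounding a maximum by the square root of the sum of squares gives
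$$\mathbb E_0\max_{G,a}\Big|\sum_{\theta\in G}w_{t-1}(\theta)\varphi_\theta(y^t,a)\Big|\le\Big(2\,\mathbb E_0\sum_\theta w_{t-1}(\theta)^2\Big)^{1/2}\le\eta.\tag{8}$$

The indicator $\mathbf 1\{z_t\equiv z(\theta)\}$ is constant on each cell. So $w_t(G)-w_{t-1}(G)$ is at most the maximum in (8) with $\varphi=b$. Summing over steps, for every $t\le n$,
$$\mathbb E_0\max_G\Big(w_t(G)-\frac{|G|}N\Big)_+\le n\eta.\tag{9}$$

**Typing the key before exposure.** Given the past, the context and action at step $t$ have the same law under $P_\theta$ and $P_0$. Consider the event that step $t$ completes the key $z(\theta)$ while $\theta$ is not yet exposed. By a change of measure, its probability averaged over $\theta$ is at most $\mathbb E_0\max_Gw_{t-1}(G)$ for the partition by key. By (9), the sum over $t$ is at most
$$\frac nZ+n^2\eta\le\frac18+\frac1{16}.\tag{10}$$

**Exposure is unlikely.** Let $I_\theta$ be the Kullback–Leibler divergence $\mathrm{KL}(P_\theta\|P_0)$ for the interaction stopped when $\theta$ is exposed. A probe contributes at most its $\chi^2$-divergence, which is $e_t^2b_\theta(y^t,a_t)^2\mathbf 1\{z_t\equiv z(\theta)\}$. The chain rule and a change of measure give
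$$\frac1N\sum_\theta I_\theta\le\mathbb E_0\sum_te_t^2\sum_{\theta:\,z(\theta)\equiv z_t}w_{t-1}(\theta)\,b_\theta(y^t,a_t)^2 .$$
Write $b_\theta^2=1/(B-1)+\varphi_\theta$, and apply (8) and (9) to the partition modulo $d$. This yields
$$\frac1N\sum_\theta I_\theta\le\frac S{d(B-1)}+n^2\eta+n\eta\le\frac{\log N}{16}+\frac18 .$$

By Ville's inequality, $P_0(\theta\text{ is exposed})\le N^{-1/2}$. The data-processing inequality then gives $I_\theta\ge\frac12P_\theta(\theta\text{ is exposed})\log N-\log2$. Since $\log N\ge16$,
$$\frac1N\sum_\theta P_\theta(\theta\text{ is exposed})\le\frac18+\frac{2(1/8+\log2)}{\log N}\le\frac14 .$$
Adding (10), the correct key is typed with probability less than $1/2$. ∎
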